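\documentclass{article}
\usepackage[a4paper, margin=1.4in]{geometry}
\usepackage{amsmath,amsfonts,amsthm}

\newcommand{\B}{\mathcal{B}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cone}{\operatorname{cone}}
\newcommand{\rkb}{\operatorname{rk}_{\B}}
\newcommand{\fr}{\operatorname{frk}_{\B}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\title{Uniqueness of Boolean Matrix Factorization:\\ Free Rank and the Pigeonhole Principle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Boolean matrix can have many essentially different rank factorizations. DeSantis, Skau, Truong and Alexandrov proved that its free rank equals its Boolean rank exactly when it has only one, and both factors contain a full identity block. In this work, we give a short proof of their theorem from the definitions. The main step is that an injective map from a finite set to itself is surjective. We also obtain a short proof of their criterion for uniqueness of the feature weights.
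\end{abstract}

\section{Introduction}

Over a field, a rank factorization $X=WH$ is unique up to a change of basis. Over the Booleans, where addition is ``or'' and multiplication is ``and'', both the patterns $W$ and the weights $H$ can be ambiguous. DeSantis, Skau, Truong and Alexandrov \cite{DSTA} introduced the \textit{free rank} to control this ambiguity. Their main theorem \cite[Theorem 5]{DSTA} says that the free rank equals the Boolean rank if and only if all rank factorizations agree, up to permutation, with a single one in which $W$ and $H$ contain identity blocks.

The proof in \cite{DSTA} locates a permutation submatrix of $X$ and then solves a block equation, quoting three results on matrices over semirings \cite{Gaubert,RS,Ledley}. In this work, we compare $W$ directly with a largest free family $V$ generated by the columns of $X$. Any factorization gives $V=WU$ for some matrix $U$, and $U$ is injective because $V$ is. When the two ranks agree, $U$ maps a finite set to itself, so it is surjective. This makes $U$ a permutation matrix, and $W$ a reordering of $V$.

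In Section 2, we state the definitions in terms of maps. In Section 3, we make two observations about unit vectors (Proposition \ref{prop:unit}). From them we deduce the criterion of \cite[Theorem 3]{DSTA} for a unique $H$ (Theorem \ref{thm:H}) and, independently, the main theorem (Theorem \ref{thm:main}). We end by comparing the argument with earlier ones. No outside result is used in the proofs.

\section{Definitions}

Let $\B=\{0,1\}$ with addition $\lor$ and multiplication $\land$. All matrix products are Boolean and are written by juxtaposition. We write $e_k$ for the $k$th unit vector and $\one$ for the all-ones vector.

We identify an $N\times R$ matrix $A\in\B^{N,R}$ with the map $h\mapsto Ah$ from $\B^R$ to $\B^N$. Thus $Ah$ is the join of the columns of $A$ selected by $h$. The image of this map is denoted $\cone(A)$.

\begin{definition}
The \textit{Boolean rank} $\rkb(X)$ of $X\in\B^{N,M}$ is the least $R$ for which $X=WH$ with $W\in\B^{N,R}$ and $H\in\B^{R,M}$. Such a pair is a \textit{rank factorization}. A \textit{relabeling} replaces $(W,H)$ by $(WP,P^\top H)$ for a permutation matrix $P$. The rank factorization is \textit{unique} if any two differ by a relabeling.
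\end{definition}

\begin{definition}[\cite{DSTA}]
Vectors $v_1,\dots,v_K\in\B^N$ are \textit{free} if distinct sets of indices give distinct joins.\footnote{We include the empty set, whose join is $0$, while \cite{DSTA} compares only nonempty sets. This affects only the family consisting of one zero vector: if $v_k=0$ and $l\neq k$, then $v_l=v_l\lor v_k$ violates both definitions. The free rank of a nonzero matrix is therefore the same under both. The zero matrix has Boolean rank and free rank $0$ here.} The \textit{free rank} $\fr(X)$ is the largest number of free vectors in $\cone(X)$.
\end{definition}

In other words, the columns of $V$ are free when $V$ is injective, and they lie in $\cone(X)$ when $V=XZ$ for some $Z$. So $\fr(X)$ is the largest $K$ such that $XZ$ is injective for some $Z\in\B^{M,K}$.

\section{Uniqueness of rank factorizations and counting}

We need only the following two familiar features of Boolean arithmetic.

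\begin{proposition}\label{prop:unit}
Let $A\in\B^{N,R}$.
\begin{enumerate}
\item[(a)] If $A$ is surjective, then every unit vector of $\B^N$ is a column of $A$.
\item[(b)] If $A$ is injective, or merely if $Ah\neq A\one$ for all $h\neq\one$, then every unit vector of $\B^R$ is a row of $A$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) A join of columns can equal $e_k$ only if one of those columns is $e_k$.

(b) Let $h$ be $\one$ with its $k$th entry set to $0$. Some row $a$ of $A$ has $ah\neq a\one$, that is, $\bigvee_{l\neq k}a_l\neq\bigvee_l a_l$. This forces $a=e_k^\top$.
\end{proof}

Conversely, if every unit vector is a row of $A$, then $A$ is injective, since $h$ can be read from those rows of $Ah$.

\subsection{Uniqueness of the weights $H$}

Part (b) alone settles the case of a fixed $W$. For $x\in\B^N$, let $W_x$ be the submatrix formed by all columns of $W$ that are entrywise at most $x$.

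\begin{theorem}[{\cite[Theorem 3]{DSTA}}]\label{thm:H}
Let $X\in\B^{N,M}$ and $W\in\B^{N,R}$ satisfy $\cone(X)\subset\cone(W)$. The equation $X=WH$ has exactly one solution $H$ if and only if the columns of $W_x$ are free for every column $x$ of $X$.
\end{theorem}

\begin{proof}
We may treat each column $x$ separately. The equation $Wh=x$ is solvable, and its solutions select only columns of $W_x$. Hence $W_x\one=x$. If $W_x$ is injective, this is the only solution. If it is the only solution, then by Proposition \ref{prop:unit}(b) every unit vector is a row of $W_x$, so $W_x$ is injective.
\end{proof}

\subsection{Uniqueness of both factors}

We now come to the main theorem. The statement in \cite{DSTA} is the equivalence of (1) and (2). We add (3) because the converse needs only one factorization.

\begin{theorem}[{\cite[Theorem 5]{DSTA}}]\label{thm:main}
Let $X\in\B^{N,M}$ have Boolean rank $R$. The following are equivalent:
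\begin{enumerate}
\item[(1)] $\fr(X)=R$.
\item[(2)] After one reordering of the rows and columns of $X$, there are fixed matrices $W'\in\B^{N-R,R}$ and $H'\in\B^{R,M-R}$ such that every rank factorization of $X$ is a relabeling of
\begin{equation}\label{eq:form}
W=\begin{pmatrix}I\\W'\end{pmatrix},\qquad H=\begin{pmatrix}I&H'\end{pmatrix}.\tag{$*$}
\end{equation}
\item[(3)] After reordering the rows and columns of $X$, some rank factorization has the form \eqref{eq:form}.
\end{enumerate}
In particular, these conditions imply that the rank factorization is unique.
\end{theorem}

\begin{proof}
Put $K=\fr(X)$, and fix $Z\in\B^{M,K}$ such that $V=XZ$ is injective. For any rank factorization $X=WH$ we have $V=W(HZ)$, so
\[
HZ:\B^K\to\B^R\quad\text{is injective.}
\]
In particular, $K\leq R$.

(1)$\Rightarrow$(2). If $K=R$, then $HZ$ is surjective by the pigeonhole principle. By Proposition \ref{prop:unit}(a), its $R$ columns are the $R$ unit vectors, so we may relabel to make $HZ=I$. Then $W=V$, and $H$ is the only solution of $VH=X$ because $V$ is injective. Thus every rank factorization relabels to the same pair $(W,H)$. In this pair $W$ is injective, and $H$ is surjective because $HZ=I$. By Proposition \ref{prop:unit}, the unit vectors occur among the rows of $W$ and among the columns of $H$. Moving them to the front gives \eqref{eq:form}.

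(2)$\Rightarrow$(3) is immediate.

(3)$\Rightarrow$(1). In \eqref{eq:form}, $W$ is injective and consists of the first $R$ columns of $X$. Hence $K\geq R$.
\end{proof}

The same counting lets us test condition (1) by the size of the cone alone.

\begin{corollary}\label{cor:count}
Let $X$ have Boolean rank $R$. Then $|\cone(X)|\leq 2^R$, with equality if and only if $\fr(X)=R$. In particular, equality implies that the rank factorization is unique.
\end{corollary}

\begin{proof}
For a rank factorization $X=WH$, we have $\cone(X)\subset\cone(W)$ and $|\cone(W)|\leq2^R$. If $|\cone(X)|=2^R$, then $W$ is injective and the cones coincide, so the columns of $W$ are $R$ free vectors in $\cone(X)$. Conversely, $R$ free vectors in $\cone(X)$ have $2^R$ distinct joins.
\end{proof}

The next example shows that uniqueness can fail when the cone is one element smaller.

\begin{example}
Let $R\geq2$, and let the columns of $H$ be all vectors of $\B^R$ other than $e_1$, so that $\cone(H)=\B^R\setminus\{e_1\}$. The injective matrices
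\[
W_1=\begin{pmatrix}I\\ 1\ 1\ \cdots\ 1\end{pmatrix},\qquad
W_2=\begin{pmatrix}I\\ 0\ 1\ \cdots\ 1\end{pmatrix}
\]
agree on every vector except $e_1$. So $X=W_1H=W_2H$ has $|\cone(X)|=2^R-1>2^{R-1}$, and $\rkb(X)=R$ by Corollary \ref{cor:count}. The two factorizations are not relabelings of each other, since $W_1$ has more ones than $W_2$.
\end{example}

The closest earlier proof of Theorem \ref{thm:main} is the original one. It passes from free vectors in $\cone(X)$ to a permutation submatrix of $X$ through \cite[Proposition 7]{DSTA}, which rests on a lemma of Gaubert \cite{Gaubert}. Restricting a factorization to that submatrix gives a square equation $W_1H_1=I$. The theorem of Reutenauer and Straubing \cite{RS} makes this inverse two-sided, the classification of invertible Boolean matrices \cite{Ledley} makes $W_1$ a permutation matrix, and the remaining blocks are then solved for. The proof above needs no submatrix of $X$, no block equation and no theory of inverses. Uniqueness comes first, from counting and Proposition \ref{prop:unit}(a), and the identity blocks are read off afterwards.

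Saulus, Lacoste-Julien and Sridhar \cite{SLS} recently proved a related uniqueness theorem, with the identity blocks (their \textit{anchors}) as a hypothesis. They identify the anchors with the minimal nonzero rows and columns of $X$, and then show that the two resulting permutations agree. Here only one permutation arises, because an injective $W$ determines $H$. Miron et al.\ \cite{Miron} study uniqueness one rank-one term at a time. Lin and Xu \cite{LX} characterize identifiability in Boolean factor models without assuming identity blocks. Their algebraic criterion also involves equations $V=WU$ with $U$ square.

The ingredients of our proof are not new. Proposition \ref{prop:unit}(a) underlies the classical description of invertible Boolean matrices \cite{Luce,Ledley}. Proposition \ref{prop:unit}(b) is the basic case of the link between injectivity and permutation submatrices that \cite{DSTA} takes from \cite{Gaubert}. It is also known in psychometrics as the criterion for a complete $Q$-matrix \cite{CDL}. The inequality in Corollary \ref{cor:count} is standard, and comparing $W$ with a fixed basis is the textbook proof of uniqueness over a field. Our contribution is to observe that this textbook proof, with cardinality in place of dimension, gives all of Theorem \ref{thm:main}.

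\end{document}
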